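# The initial-value problem of the dynamic optimization equation can be exponentially harder than the program it solves

Claude

*Autonomous unpublished manuscript*

**Abstract** The Dynamic Optimization Equation (DOE) of Zhang, Liao, Kong and He turns a constrained optimization problem into an Initial-value Problem (IVP) with an arbitrary initial point. We determine the worst-case cost and sensitivity of this IVP, with unit gains, for the projection of the origin onto a polyhedron with $r$ linearly independent constraints. The program is solvable in polynomial time, and the IVP has a unique solution. However, from infeasible initial points, approximating that solution at time 1 within a small constant is EXPTIME-hard. This holds for data of norm at most 1 and constraint normals within any fixed $\varepsilon>0$ of orthonormal, with the constant depending on $\varepsilon$. On this class the deterministic time complexity is $2^{\Theta(r)}$ up to polynomial factors, with no complexity assumption. The worst-case Lipschitz constant of the solution in the initial point is $2^{2^{\Theta(r)}}$. When one variable of zero cost is added, it is also EXPTIME-hard to approximate the minimizer that the DOE selects.

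**Keywords** Quadratic programming; Dynamic optimization equation; Initial-value problem; Computational complexity; Sensitivity

**Subject classification codes** 90C20; 90C60; 68Q17

## 1. Introduction

A dynamic method solves an optimization problem by following a differential equation to its equilibrium. Its cost therefore depends on how difficult the trajectory is to follow. We study this question for one of the simplest constrained problems.

***Problem 1*:** Minimize

$$J=\tfrac12\|\theta\|^2 \quad\text{subject to}\quad g(\theta)=A\theta-b\le 0, \tag{1}$$

where $\theta\in\mathbb R^n$ and $A\in\mathbb R^{r\times n}$ has linearly independent rows $a_i^{\mathrm T}$.

Dynamic methods for equality constraints were developed by Tanabe [2] and Yamashita [3]. Zhang, Liao, Kong and He [1] handle inequalities by restricting the velocity of those that are tight or violated. With unit gains, their Dynamic Optimization Equation (DOE) [1, Eq. (67)] for Problem 1 is

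$$\frac{\mathrm d\theta}{\mathrm d\tau}=\arg\min_v\Big\{\theta^{\mathrm T}v+\tfrac12\|v\|^2 \;\Big|\; a_i^{\mathrm T}v\le -g_i(\theta),\ i\in\mathbb I\Big\},\qquad \mathbb I=\{i\mid g_i(\theta)\ge0\}. \tag{2}$$

They state a global convergence theorem and propose to solve the resulting Initial-value Problem (IVP) with standard integrators. The same equation is the constrained gradient flow of Muehlebach and Jordan [4], who give exponential convergence rates for strongly convex problems. The null space flow [5] and the safe gradient flow [6] are closely related. For feasible initial points, Langlois, Onwunta and Darbon [7] compute the trajectory exactly and show that it has finitely many pieces. To our knowledge, no lower bound has been published on the complexity of the IVP (2).

Hardness is known for other trajectories. Predicting the path of the simplex method is PSPACE-complete for some pivoting rules [8, 9], and predicting online gradient descent is PSPACE-hard [10]. Lipschitz IVPs can be PSPACE-complete when exponentially small errors are required [11]. Gamarnik and Katz [12] simulate counter machines by reflected linear motions, using non-symmetric reflection matrices that can sustain periodic motion. The matrix governing (2) is the symmetric matrix $AA^{\mathrm T}$, and we take it close to the identity.

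Our results concern rational instances with $\|AA^{\mathrm T}-I\|\le\varepsilon$, $\|b\|\le1$ and $\|\theta(0)\|\le1$, for any fixed rational $\varepsilon\in(0,1/2]$. The lower bounds use infeasible initial points, and their constants depend on $\varepsilon$.

i) Approximating $\theta(1)$ within a constant is EXPTIME-hard. Its deterministic time complexity is $2^{\Theta(r)}$, up to factors polynomial in the input length (Theorems 3.1 and 5.2).

ii) The worst-case Lipschitz constant of $\theta(0)\mapsto\theta(1)$ is $2^{2^{\Theta(r)}}$ (Theorems 3.2 and 5.1).

iii) With one additional variable of zero cost, approximating the limit point within a constant is EXPTIME-hard (Theorem 5.3).

For comparison, from feasible initial points the flow is a contraction and is approximable within any constant in polynomial time. Thus the extension to arbitrary initial points, a main contribution of [1], admits no efficient general integrator that controls the global error. These results do not contradict convergence, and they do not prevent a numerical method from reaching a minimizer along a different path.

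Three ideas are borrowed. Driving a symmetric network by a binary counter with geometrically decreasing strengths comes from work on Hopfield networks, in particular Šíma and Orponen [13]. The encoding of Turing machines is that of Siegelmann and Sontag [14]. The instability resembles that of chaotic relaxation [15], which is governed by the absolute values of the matrix entries.

Section 2 gives preliminaries, and Section 3 proves the upper bounds. Section 4 shows that the DOE can iterate a piecewise linear map exponentially many times in unit time. Section 5 derives the lower bounds from three examples, and Section 6 concludes.

## 2. Preliminaries

### *2.1. DOE in slack variables*

Norms are Euclidean or spectral, $e_i$ is a unit vector, and $s^+=\max(s,0)$. A solution of (2) is a locally absolutely continuous function that satisfies it almost everywhere.

**Definition 2.1:** An instance $(A,b,\theta_0)$, with $\theta_0=\theta(0)$, is *$\varepsilon$-normal* if it is rational, $\|AA^{\mathrm T}-I\|\le\varepsilon$, $\|b\|\le1$ and $\|\theta_0\|\le1$. Its binary length is denoted by $L$.

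Substituting $w=\theta+v$ in (2) gives $\mathrm d\theta/\mathrm d\tau=w_{\mathbb I}-\theta$, where $w_{\mathbb I}$ is the point of least norm in $\{w\mid a_i^{\mathrm T}w\le b_i,\ i\in\mathbb I\}$. Write $w_{\mathbb I}=-A^{\mathrm T}\pi$, where $\pi$ is the Karush-Kuhn-Tucker (KKT) multiplier. Set

$$M=AA^{\mathrm T},\qquad t=e^\tau-1,\qquad x=e^\tau\theta,\qquad z=-e^\tau g(\theta)=(1+t)b-Ax .$$

With a dot denoting $\mathrm d/\mathrm dt$, the DOE is equivalent to

$$\dot x=-A^{\mathrm T}\pi,\qquad \dot z=b+M\pi, \tag{3}$$

together with the KKT conditions

$$\pi_i\ge0,\qquad \pi_i\dot z_i=0,\qquad z_i>0\Rightarrow\pi_i=0,\qquad z_i\le0\Rightarrow\dot z_i\ge0 . \tag{4}$$

The last condition implies that a non-negative $z_i$ stays non-negative.

**Remark 2.1:** By (4), $\pi^{\mathrm T}M\pi=-\pi^{\mathrm T}b$, so $\|\pi\|\le1/(1-\varepsilon)$ on $\varepsilon$-normal instances. The constraints are independent, and the sub-problem in (2) is always solvable. Hence Assumptions 2.1, 4.1 and 4.2 of [1] all hold.

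### *2.2. Network maps*

**Definition 2.2:** A map $F:[0,1]^d\to[0,1]^d$ is a *network map* if $F(u)$ consists of the last $d$ entries of a list $v_1,\dots,v_{d'}$ with $d'\ge2d$. Here $v_k=u_k$ for $k\le d$, and $v_k=\ell_k^+$ for $k>d$, where $\ell_k$ is a rational affine function of $v_1,\dots,v_{k-1}$. The $K$-th iterate of $F$ is denoted by $F^K$.

**Definition 2.3:** An *instruction* is a map

$$y\mapsto y+\rho+\alpha\,(T-y_i)^+ \tag{5}$$

with rational vectors $\rho,\alpha$, where $\alpha_i=1$, and rational $T>0$. It is *admissible* at $y\ge0$ if its value there is non-negative.

**Lemma 2.1:** *For a network map $F$ there are an integer $R\ge1$ and a finite list of instructions that takes $R\mathbf 1-(u,0)$ to $R\mathbf 1-(F(u),0)$ in $\mathbb R^{d'}$. Each instruction is admissible where it is applied, for all $u\in[0,1]^d$.*

***Proof:*** Call $\bar y_k=R-y_k$ the content of coordinate $k$. An instruction with $T=R$ can add constants and arbitrary multiples of $\bar y_i^{\,+}$ to the other contents. The instruction with $T=2R$, $\alpha=e_i$ and $\rho=-Re_i$ sets $\bar y_i$ to zero, provided $\bar y_i\ge-R$.

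Apply these two instructions for $k=1,\dots,d'$ in turn. The first adds the term containing $v_k=\bar y_k^{\,+}$ to each later $\ell_l$. If $v_k$ is an output, it also adds $v_k$ to the corresponding input coordinate, which has already been cleared. The second clears coordinate $k$. The constant terms of all $\ell_l$ are added by the very first instruction. The contents have a bound independent of $R$, and we take $R$ above it. □

**Lemma 2.2** (after [14])**:** *For a one-tape Turing machine with symbols $0,1$ and absorbing halting states, there is a network map that performs one step on encoded configurations. The first coordinate of the encoding is $1$ in the accepting state and $0$ otherwise. Initial configurations have rational encodings computable in polynomial time.*

***Proof:*** Encode the state by a unit vector. Encode each half of the tape, read outward from the head as bits $n_1,n_2,\dots$, by $c=\sum_k(2n_k+1)4^{-k}$. With $\operatorname{sat}(s)=s^+-(s-1)^+$ we have $n_1=\operatorname{sat}(4c-2)$. Removing the first bit gives $4c-2n_1-1$, and prefixing a bit $n_0$ gives $(c+2n_0+1)/4$.

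Thus, in each case determined by the state and the two leading bits, the next configuration is an affine function $\varphi(u)$. The indicator $\iota$ of the case is the positive part of the sum of three indicators minus 2. Sum $(\varphi-K(1-\iota))^+$ over the cases, coordinatewise and with $K$ large, and apply $\operatorname{sat}$. □

### *2.3. Motivation*

Regard the constraints as nodes, with $M_{ij}$ as the coupling between nodes $i$ and $j$. We use two kinds of nodes, and (4) holds if each obeys its rule almost everywhere.

**(R)** A *register* always has $z_i\ge0$. It has $\pi_i>0$ only while $z_i=0$, and is then called *pressed*.

**(V)** A *valve* always has $\dot z_i\ge0$. It is *on* if $\pi_i>0$, and must then have $\dot z_i=0$ and $z_i<0$. Otherwise it is *off*.

A register stores a number as the slack of a satisfied constraint. When it is pressed, its multiplier moves other registers in a direction that depends on which valves are on. Switching the valves changes this direction, and a sequence of such changes can expand distances. Valves are initially violated constraints, so this mechanism requires an infeasible initial point.

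## 3. Upper bounds for the IVP

### *3.1. Solution of the IVP*

The existence argument below adapts that for feasible points [7]. It uses the monotonicity familiar from the dual active-set method [16].

**Theorem 3.1:** *For Problem 1, the IVP (2) has a unique solution from every initial point. The function $x(t)$ is piecewise linear with at most $2^r$ pieces. For rational data, $\theta(1)$ can be computed within $2^{-k}$ in time $2^{O(r)}\operatorname{poly}(L,k)$.*

***Proof:*** At time $t_0$, let $w=w_{\mathbb I(t_0)}$, with multiplier $\pi$ of support $S$. Move with velocity $w$ until the first time $t_1$ at which some $z_i$ with $z_i(t_0)>0$ reaches zero. Until then $S\subseteq\mathbb I(t)\subseteq\mathbb I(t_0)$, so (4) holds with the same $\pi$.

The set $\mathbb I(t_1)$ contains $S$ and $i$. The point $w=w_S$ violates constraint $i$, because $\dot z_i<0$. Hence $\|w_{\mathbb I(t_1)}\|>\|w\|$. No index set can therefore start two pieces, and we obtain a global solution with at most $2^r$ pieces.

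Let $(\tilde z,\tilde\pi)$ be another solution that agrees with ours up to $t_0$, and let $\Delta$ denote differences. Take $h>0$ so small that, on $[t_0,t_0+h]$, $\pi$ is constant and every coordinate with $z_i(t_0)\ne0$ keeps its sign in both solutions. If $z_i(t_0)>0$, then $\Delta\pi_i=0$. Otherwise $\dot z_i\ge0$, and (4) gives

$$\Delta\pi_i\,\Delta\dot z_i=-\pi_i\dot{\tilde z}_i-\tilde\pi_i\dot z_i\le-\pi_i\dot{\tilde z}_i .$$

If $z_i(t_0)<0$, the right side is non-positive. If $z_i(t_0)=0$, its integral is $-\pi_i\tilde z_i(t_0+h)\le0$. Thus

$$\int_{t_0}^{t_0+h}\Delta\pi^{\mathrm T}\Delta\dot z\,\mathrm dt\le0 . \tag{6}$$

Since $\Delta\dot z=M\Delta\pi$ and $M$ is positive-definite, $\Delta\pi=0$ almost everywhere. This proves uniqueness.

Each piece requires one convex quadratic program with data from $(A,b)$, which takes polynomial time [17]. Each breakpoint $(t,x)$ is an affine function of the previous one, with coefficients of length $\operatorname{poly}(L)$. All numbers therefore have length at most $2^r\operatorname{poly}(L)$. Finally, $\theta(1)=x(e-1)/e$. □

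### *3.2. Dependence on the initial point*

**Theorem 3.2:** *Let $\kappa$ be the ratio of the extreme singular values of $A$. Any two solutions of (2) satisfy*

$$\|\Delta\theta(\tau)\|\le(1+\kappa)^{2^{r+1}}e^{-\tau}\|\Delta\theta(0)\| .$$

***Proof:*** Divide the time axis into at most $2^{r+1}$ intervals on which both multipliers are constant. On a part $[t_0,t_0+h]$ of such an interval,

$$\|\Delta\dot x\|^2=\Delta\pi^{\mathrm T}\Delta\dot z=-\sum_i\pi_i\dot{\tilde z}_i-\sum_i\tilde\pi_i\dot z_i .$$

Suppose that $-\pi_i\dot{\tilde z}_i>0$. Then $\tilde\pi_i=0$ and $z_i\le0$, while $\tilde z_i$ is positive inside the interval. Hence $h|\dot{\tilde z}_i|\le\tilde z_i(t_0)\le|\Delta z_i(t_0)|$, and this term is at most $|\Delta\pi_i||\Delta z_i(t_0)|/h$. The second sum is treated symmetrically, and no index gives a positive term in both sums. Therefore

$$h\|\Delta\dot x\|^2\le\|\Delta\pi\|\,\|\Delta z(t_0)\|\le\kappa\,\|\Delta\dot x\|\,\|\Delta x(t_0)\| .$$

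So each interval multiplies $\|\Delta x\|$ by at most $1+\kappa$. □

**Remark 3.1:** For two feasible initial points, $\frac{\mathrm d}{\mathrm dt}\frac12\|\Delta x\|^2=-\pi^{\mathrm T}\tilde z-\tilde\pi^{\mathrm T}z\le0$. The factor $(1+\kappa)^{2^{r+1}}$ may then be replaced by 1. In this case (2) is the projected gradient flow, and $k$ implicit Euler steps approximate $\theta(1)$ within $2\|\theta_0\|/\sqrt k$ [18]. Each step is a projection, so rounding errors are not amplified. For $\|\theta_0\|\le1$, accuracy $\delta$ thus takes time $\operatorname{poly}(L,1/\delta)$.

## 4. Computation with the DOE

We now specify $M$, $b$ and $z(0)$, and exhibit multipliers that obey (R) and (V). By uniqueness, they describe the solution of the IVP. All diagonal entries of $M$ are 1, and all unspecified couplings are 0. The requirement that a valve has $z_i<0$ while it is on will be arranged in Section 4.3.

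### *4.1. Execution of one instruction*

Consider registers with levels $y$, multipliers $\mu$ and $b=0$. An *actuator* $q$ is a valve with $b_q=-\sigma_q<0$, coupled to these registers by a column $c_q$. A *slot* is a unit time interval during which exactly the actuators in a given set $S$ are on. For now we assume that the others are held off.

For $q\in S$, the equation $\dot z_q=0$ gives $\pi_q=\sigma_q-c_q^{\mathrm T}\mu$. Hence

$$\dot y=\beta+\Gamma\mu,\qquad \beta=\sum_{q\in S}\sigma_qc_q,\qquad \Gamma=I-\sum_{q\in S}c_qc_q^{\mathrm T}. \tag{7}$$

**Lemma 4.1:** *For every instruction and every rational $\zeta\in(0,1/4]$, there is a gadget consisting of auxiliary registers, actuators and a finite list of slots. Its coupling matrix $C=(c_q)$ satisfies $\|C\|\le5\zeta$. Start at any $y$ where the instruction is admissible, with the auxiliary registers at zero. Then (7) has a solution obeying (R) that executes the instruction and returns the auxiliary registers to zero. Along it, $\pi_q\ge\sigma_q$ for $q\in S$, and all multipliers have a bound independent of $y$.*

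***Proof:*** We use two kinds of slots. A *translation* by a prescribed vector uses one actuator, with $\sigma_qc_q$ equal to that vector and $\|c_q\|\le\zeta$. If both endpoints are non-negative, then $\mu=0$.

A *drain* of register $l$ has $(c_q)_l<0$ for all $q\in S$. The levels move with velocity $\beta$ until $y_l=0$, after which $\mu=(|\beta_l|/\Gamma_{ll})e_l$. Thus $\pi_q\ge\sigma_q$. Provided the other levels stay non-negative, the result is

$$y\mapsto y+\beta+(|\beta_l|-y_l)^+\,\Gamma e_l/\Gamma_{ll}. \tag{8}$$

Let $\nu$ be a power of 2, $N=\nu^2$ and $\gamma=\zeta/\nu$. Let $(H_{jq})$, with $0\le j<N$ and $1\le q\le N$, be the Sylvester-Hadamard matrix. Its entries are $\pm1$, its rows are orthogonal, and row 0 consists of ones. Introduce $N-1$ auxiliary registers, with unit vectors $f_1,\dots,f_{N-1}$. Put

$$\kappa_1=\frac{\zeta^2}{1-\zeta^2},\qquad \kappa_2=\frac{\zeta^2}{2-\zeta^2},\qquad \hat\alpha=-\frac{\nu\,(\alpha-e_i)}{(N-1)\kappa_1\kappa_2},$$

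and take $\nu$ so large that $\|\hat\alpha\|\le1$. Note that $\hat\alpha_i=0$. Write $\lambda=(T-y_i)^+\le T$. The slots are as follows.

*Step 1.* Translate all original registers except $i$ upward by $4NT$.

*Step 2.* Drain register $i$ with one actuator, where $c_0=-\zeta e_i+\gamma\sum_jf_j$ and $\sigma_0=T/\zeta$. By (8), $y_i$ becomes $y_i-T+\lambda$. Each auxiliary register reaches the level $\xi_0=(T+\kappa_1\lambda)/\nu\le2T$.

*Step 3.* Introduce actuators $q=1,\dots,N$ with

$$c_q=\gamma\Big(\hat\alpha+\sum_{j\ge1}H_{jq}f_j\Big),\qquad \sigma_q=\frac{4T}{\gamma N}.$$

For $j=1,\dots,N-1$ in turn, drain auxiliary register $j$ with $S=\{q\mid H_{jq}=-1\}$. Orthogonality gives $\sum_{q\in S}c_q=\frac{\gamma N}2(\hat\alpha-f_j)$, so

$$\beta=2T(\hat\alpha-f_j),\qquad \Gamma f_j=\big(1-\tfrac{\zeta^2}2\big)f_j+\tfrac{\zeta^2}2\hat\alpha .$$

This slot empties register $j$, leaves the other auxiliary registers unchanged, and adds $(2T+\kappa_2(2T-\xi_0))\hat\alpha$ to the original registers. During it, register $i$ does not move and no original register moves by more than $4T$. Step 1 therefore keeps all levels non-negative.

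The total change in Step 3 is a constant vector plus

$$-(N-1)\kappa_1\kappa_2\lambda\hat\alpha/\nu=\lambda(\alpha-e_i).$$

*Step 4.* So far, $y$ has changed by $\lambda\alpha$ plus a constant vector. A translation corrects that constant to $\rho$. Its endpoint is non-negative by admissibility.

The matrix $(c_1,\dots,c_N)$ is $\zeta(\hat\alpha,f_1,\dots,f_{N-1})$ times the orthogonal matrix $H/\nu$, so its norm is $\zeta$. The other three columns have norms at most $\zeta$, $\sqrt2\zeta$ and $\zeta$. The nonzero register multipliers, $|\beta_l|/\Gamma_{ll}$, do not depend on $y$. □

If all $\sigma_q$ are multiplied by $s$ and the slots have length $h$, the same gadget works with levels multiplied by $sh$ and multipliers multiplied by $s$.

### *4.2. Generation of a clock*

A *gate* $v$ of strength $s_v$ is a valve with $b_v=-s_v$ and non-negative couplings, whose multiplier is $s_v$ when it is on. It obeys (V) under two conditions:

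- When it is on, all its neighbours have zero multiplier.
- When it is off, its neighbours contribute at least $s_v$ to $\dot z_v$.

A gate $u$ *inhibits* a valve $v$ with $b_v=-s_v$ if $M_{uv}=2s_v/s_u$. For gates that inhibit one another without cycles, both conditions hold if each gate is on exactly when none of its inhibitors is on. Although $M$ is symmetric, a gate is not disturbed by the valves it inhibits: they are off when it is on, and they only increase its $\dot z$ when it is off.

For $0\le t<1$ and $i\ge1$, let $\chi_i(t)$ be the $i$-th binary digit of $t$. For $t\ge1$ put $\chi_i(t)=1$, and let $\chi_0\equiv0$. Fix a rational $\eta\in(0,1/8]$ and set $s_i=\eta^{4i}$.

**Lemma 4.2:** *For any number of levels, there is a network with at most six nodes per level in which level $i$ contains gates $G_i^0,G_i^1$, and $G_i^a$ is on exactly when $\chi_i=a$. The absolute row sums of $M-I$ are at most $8\eta$. At level $i$, the multipliers are at most $2s_i$ and the gates have strength at least $\eta^3s_i$.*

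***Proof:*** Write $s=s_i$, $\beta=\eta s(1-\eta^2)/3$ and $\lambda=\eta^3s/2$, so that $3\beta+2\lambda=\eta s$.

For $a=0,1$, level $i$ has a valve $D_i^a$ with $b=-s$ and a register $P_i^a$ with $b=\beta$. The gates $G_i^0$ and $G_i^1$ have strengths $\eta^2s/2$ and $\eta^3s$. The register $P_i^a$ is coupled to $D_i^a$ by $-\eta$ and to $G_i^0$ by $\eta$. The gate $G_i^0$ inhibits $G_i^1$, and $G_{i-1}^{1-a}$ inhibits $D_i^a$. At level 1 we omit $D_1^1$ and $P_1^1$, and $D_1^0$ has no inhibitor.

Start $P_i^0$ at $(2\beta+\lambda)2^{-i}$ and $P_i^1$ at zero. Let $D_i^a$ be on exactly when $\chi_{i-1}=a$, with multiplier $s+\eta\mu$, where $\mu$ is the multiplier of $P_i^a$. The motion of $P_i^a$ is then as follows.

| $\chi_{i-1}$ | $\chi_i$ | Velocity | Multiplier $\mu$ |
|---|---|---|---|
| $1-a$ | 0 | $\beta+\lambda$ | 0 |
| $1-a$ | 1 | $\beta$ | 0 |
| $a$ | 0 | $\beta+\lambda-\eta s=-(2\beta+\lambda)$ | 0 |
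| $a$ | 1 | 0 | $(\eta s-\beta)/(1-\eta^2)$ |

For $t<1$, the rows occur cyclically and each lasts $2^{-i}$. The third row removes exactly what the first two add, so the register is empty in the fourth. For $t\ge1$, the row in force just before $t=1$ continues. Thus (R) holds.

When $\chi_i=0$, neither register is pressed, as required for $G_i^0$ to be on. When $\chi_i=1$, one register is pressed and contributes $\eta\mu\ge\frac23\eta^2s$ to $G_i^0$, which holds it off. The valve $D_i^a$ has $\dot z=0$ when on and $\dot z=s$ when off. Thus (V) holds.

The inhibiting couplings equal $4\eta$, $4\eta^2$ or $2\eta$, and the stated bounds follow. □

### *4.3. Assembly and validation*

**Theorem 4.1:** *Let $F$ be a network map and let $\varepsilon\in(0,1/2]$ be rational. There are rational constants $R\ge1$ and $\delta>0$ with the following property. For each $m\ge2$, one can compute in time $\operatorname{poly}(m)$ rational data $A,b$ with $r=O(m)$, and a rational affine map $u\mapsto\theta_0(u)$. For every rational $u\in[0,1]^d$, the instance $(A,b,\theta_0(u))$ is $\varepsilon$-normal, and its solution satisfies*

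$$-a_1^{\mathrm T}\theta(\tau)=\delta e^{-\tau}\Big(R-\big[F^{2^m}(u)\big]_1\Big),\qquad \tau\ge\ln2 . \tag{9}$$

***Proof:*** We run the instructions for $F$ at an exponentially small scale, and then transfer the result to a constant scale.

*Constants.* Take $R$ and the list of $n_F$ instructions from Lemma 2.1. Put

$$\eta=\varepsilon/32,\qquad \zeta=\frac{\varepsilon}{20(n_F+2)},\qquad \Lambda=2\eta^{-4}.$$

The *transfer* is the instruction $(y_1,y_2)\mapsto(y_1,y_2)+(1,-\Lambda)(R-y_1)^+$. For $v\in[0,1]$, it takes $(R-v,\Lambda R)$ to $(R,\Lambda(R-v))$.

Apply Lemma 4.1 to the transfer and to each instruction for $F$, using separate actuators and auxiliary registers. Pad the slot list for $F$ and that for the transfer with idle slots to a common length $2^p$. One further rational constant $\omega>0$ will be chosen small. The constants in $O(\cdot)$ below do not depend on $m$, $u$ or $\omega$.

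*Stages.* Use a clock with $m+1+p$ levels. A *stage of index $j$* is a copy of one of the two gadget lists, with every $\sigma_q$ multiplied by $\omega^4s_j$. While it runs, its slot number is given by the digits $\chi_{j+1},\dots,\chi_{j+p}$. Its unit of level is therefore

$$U_j=\omega^4s_j2^{-j-p},\qquad\text{and}\qquad U_{j-1}=\Lambda U_j .$$

The main stage carries the list for $F$ and has index $m+1$. It runs while $\chi_1=0$, so it passes through its list $2^m$ times. Its original registers start at $U_{m+1}(R\mathbf1-(u,0))$. Call the first of them $o_{m+1}$.

For $2\le j\le m$, add a register $o_j$ that starts at $U_jR$. For $3\le j\le m+1$, add a stage of index $j$ that transfers from $o_j$ to $o_{j-1}$. It runs on $[\frac12+2^{-j},\frac12+2^{1-j})$, that is, while

$$\chi_1=1,\qquad \chi_2=\dots=\chi_{j-1}=0,\qquad \chi_j=1 .$$

All auxiliary registers start at zero. The transfers occur in decreasing order of $j$. If the actuators follow this schedule, then

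$$z_{o_2}(t)=U_2\Big(R-\big[F^{2^m}(u)\big]_1\Big),\qquad t\ge3/4 . \tag{10}$$

*Enforcing the schedule.* For each slot number in a stage of index $j$, add a gate $E$ of strength $\omega s_j$. It is inhibited by $G_i^{1-a}$ for every condition $\chi_i=a$ that defines the slot. Thus $E$ is on exactly during the occurrences of that slot.

For each actuator $q$ of the stage, add a gate $O_q$ of strength $\omega^2s_j$. It is inhibited by the gates $E$ of the slots that use $q$, and is coupled to $q$ by $\omega$. Thus $O_q$ is on exactly when $q$ should be off. By Section 4.2, these additions leave the clock multipliers unchanged.

When $q$ is on, $O_q$ is off, so (7) is exact. When $q$ is off,

$$\dot z_q=\omega^3s_j-\omega^4s_j\sigma_q+c_q^{\mathrm T}\mu=\omega^3s_j-O(\omega^4s_j). \tag{11}$$

Here we used that the registers adjacent to $q$ are pressed only by stages of index $j$ or $j-1$. For small $\omega$, (11) is positive, as (V) requires.

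*Size of the couplings.* The clock contributes at most $8\eta=\varepsilon/4$ to $\|M-I\|$. The transfer gadgets with even $j$ have disjoint nodes, and so do those with odd $j$. All gadgets together therefore contribute at most $5\zeta(n_F+2)=\varepsilon/4$.

A coupling between $G_i^a$ and a gate $E$ of index $j$ is at most $2\omega\eta^{4(j-i)-3}$, and it occurs only if $i\le j+p$. Summing over $i$ or over $j$ gives a geometric series. Every coupling at a gate $O_q$ is at most $2\omega$, and each stage has a bounded number of nodes. Hence the couplings at the gates $E$ and $O_q$ have row sums $O(\omega)$. For small $\omega$ we obtain $\|M-I\|\le3\varepsilon/4$.

*Initial values of the valves.* For small $\omega$, a node $w$ of level or index $j$ has multiplier at most $\Pi_w=2s_j$, where $o_j$ is assigned index $j$. For each valve $v$, set

$$z_v(0)=-\sum_w|M_{vw}|\,\Pi_w . \tag{12}$$

Since $\dot z_v\le\sum_{w\ne v}|M_{vw}|\Pi_w$, all valves have $z_v<0$ on $[0,1]$. After $t=1$ no multiplier changes, so a valve that is on stays negative. Rules (R) and (V) now hold for all $t\ge0$.

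There are $O(1)$ nodes for each $j$, and the absolute row sums of $M$ are $O(1)$. Thus $r=O(m)$, and $\|b\|$ and $\|z(0)\|$ are $O(1)$.

*Recovering $A$.* Factor $M=BDB^{\mathrm T}$ over the rationals, with $D$ positive diagonal. An entry $k/l=kl/l^2$ of $D$ is a sum of $O(1+\log kl)$ rational squares, because every power of 2 is a square or twice a square. Hence $D=QQ^{\mathrm T}$ for a rational matrix $Q$ whose rows have disjoint supports. Put

$$A=BQ,\qquad \theta_0=A^{\mathrm T}M^{-1}(b-z(0)).$$

All these data have length $\operatorname{poly}(m)$, and $\|\theta_0\|=O(1)$.

Multiplying $b$ and $\theta_0$ by a positive constant multiplies the solution by that constant. We use this to make the instance $\varepsilon$-normal. Number $o_2$ as constraint 1. Since $b_1=0$ and $U_2$ does not depend on $m$, (10) gives (9). □

## 5. Examples and lower bounds

Throughout this section, $\varepsilon\in(0,1/2]$ is a fixed rational number, and the constants may depend on it.

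The first example shows that the double exponential in Theorem 3.2 is necessary.

**Theorem 5.1:** *There are $c,\delta_1>0$ such that, for all large $r$, two $\varepsilon$-normal instances with $r$ constraints and the same $A,b$ satisfy*

$$\|\Delta\theta(0)\|\le2^{-2^{cr}},\qquad \|\Delta\theta(1)\|\ge\delta_1 .$$

***Proof:*** Apply Theorem 4.1 to the tent map $F(u)=2u-4(u-\frac12)^+$. With $K=2^m$, the iterate $F^K$ takes the values 0 and 1 alternately at the multiples of $2^{-K}$.

The segment $\theta_0([0,1])$ lies in the unit ball, so consecutive multiples give initial points at distance at most $2^{1-K}$. By (9) and $\|a_1\|\le2$, their solutions at $\tau=1$ are at distance at least $\delta/(2e)$. The construction uses $O(m)$ constraints. Any larger number is reached by adding new coordinates $\theta_k$, each with the constraint $\theta_k\le0$ and initial value zero. □

The second example gives the lower bound on running time.

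**Theorem 5.2:** *There are $c,\delta_2>0$ such that computing $\theta(1)$ within distance $\delta_2$, for $\varepsilon$-normal instances, is EXPTIME-hard. No deterministic algorithm performs this task in time $2^{cr}\operatorname{poly}(L)$.*

***Proof:*** Take a machine that decides an EXPTIME-complete language, and let $F$ be its map from Lemma 2.2. Given an input word, let $u$ encode the initial configuration. Choose $m$, polynomial in the word length, such that the machine halts within $2^m$ steps.

By (9), $-a_1^{\mathrm T}\theta(1)$ equals $\delta(R-1)/e$ if the word is accepted and $\delta R/e$ otherwise. An approximation of $\theta(1)$ within $\delta/12$ distinguishes these values. This is a polynomial-time reduction.

By the time hierarchy theorem [19], some language is decidable in time $2^k$, but not in time $O(2^{k/2})$, on words of length $k$. A one-tape machine with two symbols decides it in time $2^{O(k)}$. For this machine the reduction has $r=O(k)$ and $L=\operatorname{poly}(k)$. An algorithm running in time $2^{cr}\operatorname{poly}(L)$, with $c$ small, would decide the language in time $O(2^{k/2})$. Take $\delta_2$ to be the smaller of the accuracies needed for the two machines. □

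The limit in Problem 1 is its unique minimizer, which can be found without following the trajectory. The third example shows that the limit itself can be hard when the minimizer is not unique. Consider

$$\min_{\theta,\ \xi}\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad A\theta-\xi e_r\le b, \tag{13}$$

with one additional real variable $\xi$. The minimizers form a half-line.

**Theorem 5.3:** *There is $\delta_3>0$ for which the following promise problem is EXPTIME-hard. The input is an $\varepsilon$-normal triple $(A,b,\theta_0)$. It is promised that the unit-gain DOE of (13) has a unique solution from $(\theta_0,0)$, that this solution converges to a minimizer, and that either $\xi(\infty)=0$ or $\xi(\infty)\ge\delta_3$. The task is to decide which alternative holds.*

***Proof:*** Define $z$ again as $e^\tau$ times the slack. The DOE of (13) consists of (4), $\dot x=-A^{\mathrm T}\pi$, and

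$$\dot z=b+M\pi+(\xi+\pi_r)e_r,\qquad \mathrm d\xi/\mathrm d\tau=\pi_r . \tag{14}$$

Use the network of Theorem 4.1 for the first machine in Theorem 5.2. Let $v=[F^{2^m}(u)]_1\in\{0,1\}$ and $U=U_2$. Before applying (12), recovering $A$ and rescaling, make the following changes.

- Add a gate $Y$ of strength $s_Y=8\omega RU$, coupled to $o_2$ by $\omega$.
- Set $b_{o_2}=-8RU-\omega s_Y$, and raise the initial level of $o_2$ by $6RU$.
- Add a valve $Z$ with $b_Z=-s_Z$, where $s_Z=\omega s_Y$. It is inhibited by $Y$ and $G_3^1$, and is numbered as constraint $r$.

Assign index 2 to $Y$ and $Z$. The new couplings are $O(\omega)$, so $\|M-I\|\le\varepsilon$ for small $\omega$.

While $Y$ is on, the level of $o_2$ is its former level plus $RU(6-8t)$. It is non-negative up to $t=3/4$. By (10), it then reaches zero at

$$t_*=\frac78-\frac v{8R}.$$

From that time on, $o_2$ is pressed with multiplier $8RU+\omega s_Y$. This holds $Y$ off. The multiplier is $O(\omega^4)$, so (11) remains valid.

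The valve $Z$ is on exactly during $[t_*,7/8)$, when both its inhibitors are off. There, (14) gives $\pi_r=(s_Z-\xi)/2>0$. At all other times $\dot z_r\ge s_Z$. The multiplier of $Z$ only increases $\dot z$ for its two neighbours, which are off. Since $\xi=0$ before $t_*$, (12) keeps $z_r<0$ up to $t=7/8$. Thus (R) and (V) hold. Integrating $\mathrm d\xi/\mathrm d\tau=(s_Z-\xi)/2$ gives

$$\xi(\infty)=s_Z\left(1-\sqrt{1-\frac v{15R}}\right).$$

This is zero for $v=0$, and is a positive constant independent of $m$ for $v=1$.

For $t\ge1$, both $\pi$ and $\xi$ are constant and $\pi_r=0$. Hence $\theta\to-A^{\mathrm T}\pi$. The limiting slack is $\dot z\ge0$, which is complementary to $\pi$. The limit therefore satisfies the KKT conditions of (13) and is a minimizer.

It remains to prove uniqueness. The proof of (6) used constancy of $\pi_i$ only for indices with $z_i(t_0)=0$. It applies here, because the only multiplier that is not piecewise constant is $\pi_r$, and it varies only while $z_r<0$. By (14),

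$$\Delta\pi^{\mathrm T}\Delta\dot z=\Delta\pi^{\mathrm T}M\Delta\pi+(\Delta\pi_r)^2+\Delta\pi_r\,\Delta\xi .$$

On $[t_0,t_0+h]$ we have $|\Delta\xi|\le\int|\Delta\pi_r|\,\mathrm dt$. By the Cauchy-Schwarz inequality, the last two terms have non-negative total integral when $h\le1$. So (6) again forces $\Delta\pi=0$. □

## 6. Concluding remarks

For the projection problem, the DOE is well-posed and convergent, with unique and bounded multipliers. Even so, from infeasible initial points its IVP has worst-case cost $2^{\Theta(r)}$ and worst-case sensitivity $2^{2^{\Theta(r)}}$. Better conditioning cannot remove this, since the bounds hold for every fixed $\varepsilon>0$. At $\varepsilon=0$, the system (3) separates into scalar problems. Other uniform gains, $K_\theta=\kappa I$ and $k_{gi}=k$ in the notation of [1], give the same trajectories after the objective is multiplied by $k/\kappa$ and time is rescaled.

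The difficulty comes from imposing the violated constraints while ignoring the strictly satisfied ones. If every constraint is imposed in (2), as in the safe gradient flow [6], the trajectory for Problem 1 is a straight segment to the minimizer. If no constraint is violated, Remark 3.1 applies.

The examples are worst-case constructions, and they use a number of violated constraints that grows with $r$. We do not know whether a bounded number suffices for the same lower bounds, or whether hardness persists under random perturbation of the initial point.
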